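# The Price of Group Fairness in Non-monotone Submodular Maximization over a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection in machine learning often combines a non-monotone submodular utility, a matroid constraint, and lower and upper quotas on demographic groups. We ask how much utility an efficient algorithm can guarantee if it may miss each lower quota by an $\varepsilon$ fraction. The answer depends on the *slack* $q$: the largest probability with which a random fair solution can omit each item. For a fixed number of groups, $q<1$ and $0\le\varepsilon\le 3/16$, we prove that the optimal approximation ratio is $(q+\varepsilon)^2/(4q)$ if $\varepsilon<q$, and $\varepsilon$ otherwise. In particular, it is $q/4$ for exact fairness. For $\varepsilon>0$, the same formula holds for any number of groups whose nonzero quotas are at least logarithmic. We also give a quasi-polynomial algorithm for arbitrary groups and quotas, whose ratio is optimal as $\varepsilon\to0$.

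## 1 Introduction

Data summarization, feature selection and recommendation are commonly modeled as submodular maximization. When the utility penalizes redundancy it is non-monotone, so an additional item can be harmful. Structural restrictions, such as a cap on the items taken from each data source, are modeled by a matroid. Group fairness adds the requirement that between $\ell_i$ and $u_i$ items come from each group $V_i$ [5]. The lower quotas are the difficult part, because they can force harmful items into the solution.

El Halabi, Tarnawski, Norouzi-Fard and Vuong [12] studied this problem, and to our knowledge their bounds are the best available. They obtain ratio nearly $q/4$ if the quotas need only hold in expectation and up to random deviations. They obtain ratio nearly $\varepsilon/8$ if an $\varepsilon\ge 1/2$ fraction of each lower quota is waived. They rule out ratios above $q$ for exact fairness, and leave open whether the constant $1/4$ can be improved, as it can be to $0.401$ for a cardinality constraint. These results give no exactly fair algorithm for general matroids and utilities, and no guarantee when $q=0$ and $\varepsilon<1/2$.

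We show that the trade-off between fairness and utility is governed by

$$\Gamma(q,\varepsilon)=\max_{0\le\lambda\le1}\lambda\big(\varepsilon+q(1-\lambda)\big)=\begin{cases}(q+\varepsilon)^2/(4q),&\varepsilon<q,\\ \varepsilon,&\varepsilon\ge q.\end{cases}$$

### 1.1 Our Contributions

Our algorithms satisfy the matroid constraint, the upper quotas and the relaxed lower quotas on every run. Below, $m$ is the number of groups and $\delta>0$ is any constant.

- For $q<1$, ratio $\Gamma(q,\varepsilon)+\delta$ requires exponentially many queries, already for two groups and a partition matroid (Theorem 1). Hence the constant $1/4$ cannot be improved.
- We give an exactly fair algorithm with the optimal ratio $q/4$, in time $n^{O(m)}$ (Theorem 2).
- For $0<\varepsilon\le3/16$, we attain $\Gamma(q,\varepsilon)-\delta$ in polynomial time if $m$ is fixed or all nonzero quotas are $\Omega(\log m)$ (Theorem 3). The same holds for $q\le\varepsilon\le4/9$.
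- For arbitrary groups and quotas and any $\varepsilon>0$, we attain $(q+\varepsilon-q\varepsilon)/4-\delta$ in quasi-polynomial time (Theorem 4).

### 1.2 Additional Related Works

Monotone utilities under matroid and fairness constraints are studied in [11,14]. Chekuri et al. [6] treat the closely related case of common bases of two matroids, including a bicriteria local search. Without quotas, the optimal non-monotone ratio for a matroid is a variationally defined constant between $0.464$ and $0.471$ [8].

We use several known techniques.

- Our hard objective is Vondrák's [16]. Mualem and Feldman [15] used a variant to prove that $q/4$ is optimal over general polytopes. We show that one capacity constraint and one quota already create this obstruction.
- Algorithm 1 follows the recurrence of Du's Frank–Wolfe method [9], but on integral solutions, using short exchanges in the style of Lee, Sviridenko and Vondrák [13].
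- Aggarwal and Lu [1] combined an affine comparison inequality with online gradient ascent to obtain ratio $4/9$ for down-closed constraints. Lemma 9 is an inequality of this kind with an adjustable slope. We prove it by the double greedy argument of [4].
- Meeting lower quotas with random backup items, and bounding their harm by Lemma 1, is a technique of [10,17].

## 2 Preliminaries and Problem Statement

Let $V$ be a set of $n\ge2$ items, partitioned into groups $V_1,\dots,V_m$ with integer quotas $0\le\ell_i\le u_i$. We have oracle access to a submodular function $f:2^V\to\mathbb R_{\ge0}$ and a matroid $\mathcal M=(V,\mathcal I)$. Items that belong to no independent set are deleted.

A set $S$ is *$\varepsilon$-fair* if

$$S\in\mathcal I\quad\text{and}\quad\lfloor(1-\varepsilon)\ell_i\rfloor\le|S\cap V_i|\le u_i\ \text{ for all } i.$$

Let $\mathcal F_\varepsilon$ be the family of these sets, and assume $\mathcal F_0\neq\emptyset$. Our benchmark is the exactly fair problem.

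> **P.0** $\ \max f(S)$
> **subject to:** $S\in\mathcal F_0$.

Let $O$ be an optimal solution and $\mathrm{OPT}=f(O)$. An algorithm has ratio $\alpha$ with tolerance $\varepsilon$ if it always returns $S\in\mathcal F_\varepsilon$ and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$.

Let $P_{\mathcal M}$ be the matroid polytope and write $x(A)=\sum_{e\in A}x_e$. The convex hull of the indicator vectors of $\mathcal F_\varepsilon$ is

$$P_\varepsilon=\{x\in P_{\mathcal M}:\lfloor(1-\varepsilon)\ell_i\rfloor\le x(V_i)\le u_i\ \ \forall i\},$$

and linear optimization over it takes polynomial time [11,12]. By the ellipsoid method, we can also decompose its points into vertices and project onto it. We ignore the exponentially small error of projection. The *slack* is

$$q=1-\min_{y\in P_0}\|y\|_\infty,$$

and $y$ always denotes a minimizer. Under a cardinality constraint, for example, $q=1-\max_i\ell_i/|V_i|$.

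The multilinear extension $F(x)$ is the expected value of $f$ when each item $e$ is chosen independently with probability $x_e$. Its gradient is coordinatewise non-increasing, so $F(tx)\ge tF(x)$ for $t\in[0,1]$. We need three known lemmas.

**Lemma 1** ([3]). *If $g\ge0$ is submodular and a random set $X$ contains each item with probability at most $p$, then $\mathbb E g(X)\ge(1-p)g(\emptyset)$.*

**Lemma 2** (Swap rounding [7]). *Given $x\in P_{\mathcal M}$, one can sample in polynomial time a set $S\in\mathcal I$ with marginals $x$ and $\mathbb Ef(S)\ge F(x)$. Its indicators are negatively correlated, and each $|S\cap V_i|$ obeys the Chernoff bounds.*

For $x=(a,b)\in[0,1]^k\times[0,1]^k$, let $G(x)=\sum_h a_h(1-b_h)$. This is the multilinear extension of the cut function of $k$ disjoint arcs. Obtain $\bar x$ by replacing the entries of $a$ by their average, and likewise for $b$.

**Lemma 3** ([16, Lemmas 3.1 and 3.2]). *For every $\gamma>0$ there are $\tau>0$ and a differentiable $\hat G\ge0$ with coordinatewise non-increasing gradient, such that $|\hat G-G|\le\gamma$, and $\hat G(x)=\hat G(\bar x)$ whenever $\|x-\bar x\|_\infty\le\tau$.*

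We begin with the limit on what any algorithm can achieve.

**Theorem 1.** *Fix $q\in[0,1)$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. Any algorithm with tolerance $\varepsilon$ and ratio $\Gamma(q,\varepsilon)+\delta$ on all instances of slack at least $q$ makes $2^{\Omega(n)}$ value queries. This holds for two groups, a partition matroid, and nonzero quotas of size $\Omega(n)$.*

*Proof:* Fix an integer $k\ge\max\{12/\delta,1/(1-q)\}$. Put $j=\lfloor qk\rfloor+1$ and $\gamma=\delta/8$, and let $s$ be a growing integer. The ground set has three public parts $A,B,D$, with $|A|=|D|=kjs$ and $|B|=ks$. A set is independent if it has at most $js$ items of $A\cup D$. The groups are $V_1=B\cup D$ with $\ell_1=(k-1)s$, and $V_2=A$ with $\ell_2=0$. Set $u_i=|V_i|$.

The vector equal to $0$ on $A$, $1/k$ on $D$ and $\max\{0,k-1-j\}/k$ on $B$ lies in $P_0$. Hence the slack is at least $q$.

Partition $A$ and $B$ uniformly at random into $k$ equal clusters $A_h$ and $B_h$. Let $x(S)=(a,b)$ list the fractions of these clusters contained in $S$, and set $f(S)=\hat G(x(S))$. This function is non-negative and submodular. The fair set $A_1\cup(B\setminus B_1)$ shows that $\mathrm{OPT}\ge1-\gamma$.

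Call $S$ *balanced* if $\|x(S)-\bar x(S)\|_\infty\le\tau$. Let $S$ be balanced and $\varepsilon$-fair, and put $\lambda=|S\cap A|/(js)$. Then $|S\cap D|\le(1-\lambda)js$, so

$$|S\cap B|\ge(1-\varepsilon)(k-1)s-1-(1-\lambda)js.$$

It follows that

$$f(S)\le\lambda\Big(1-\frac{|S\cap B|}{ks}\Big)+\gamma\le\lambda\big(\varepsilon+q(1-\lambda)\big)+\frac3k+\gamma\le\Gamma+\frac{3\delta}8.$$

By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability at most $p=4ke^{-2\tau^2s}$. Run an algorithm with $N$ queries on the oracle $S\mapsto\hat G(\bar x(S))$, which does not depend on the clusters. With probability at least $1-(N+1)p$, all its queries and its output are balanced. In that event its run on $f$ is identical.

Its expected value on $f$ is therefore at most $\Gamma+3\delta/8+(k+1)(N+1)p$. The claimed ratio requires at least $(\Gamma+\delta)(1-\gamma)\ge\Gamma+3\delta/4$. Hence $N=2^{\Omega(s)}=2^{\Omega(n)}$. $\Box$

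## 3 Non-monotone Submodular Maximization with Matroid and Fairness Constraints

*Warm-up: The Cost of Padding.* Suppose $x\le x'$ and $1-x'_e\ge\sigma(1-x_e)$ for all $e$, where $\sigma\in[0,1]$. A sample from $x'$ is the union of a sample $X$ from $x$ and an independent backup set with marginals at most $1-\sigma$. Lemma 1, applied to $f(X\cup\cdot)$, gives

$$F(x')\ge\sigma F(x).\tag{1}$$

Items added for the sake of fairness are thus affordable as long as each remains absent with some probability. Both algorithms below control this probability.

### 3.1 The case when $\varepsilon=0$

The algorithm is a random walk on fair sets. We state it for a general tolerance $\varepsilon$ and a width $J$, since Section 4 reuses it. Here we take $\varepsilon=0$ and $J=2m+2$.

A *move* at $T\in\mathcal F_\varepsilon$ is a nonempty set $Q$ with $|Q|\le J$ and $T\triangle Q\in\mathcal F_\varepsilon$. Consider the following linear program, with one variable for each move.

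> **P.1** $\ \max\sum_Qp_Q\big(f(T\triangle Q)-f(T)\big)$
> **subject to:** $p\ge0$, and $\sum_{Q\ni e}p_Q\le1$ for all $e\in V$.

**Algorithm 1.**

1. Draw $T_0\in\mathcal F_\varepsilon$ with marginals $(1-\varepsilon)y$.
2. Given $T_t$, solve **P.1** at $T_t$. Set $T_{t+1}=T_t\triangle Q$ with probability $p_Q/n$, and $T_{t+1}=T_t$ with the remaining probability.
3. Return $T_t$ for the first $t$ with $(1-1/n)^t\le1/2$.

Step 2 is well defined because $\sum_Qp_Q\le n$. Every $T_t$ is $\varepsilon$-fair, and the running time is $n^{O(J)}$.

#### Performance Analysis

Call a feasible solution $p$ of **P.1** a *$\xi$-cover* if its load $c_e=\sum_{Q\ni e}p_Q$ lies in $[1-\xi,1]$ on $T\triangle O$ and vanishes elsewhere.

**Lemma 4.** *A $\xi$-cover has objective value at least $(1-\xi)f(T\cup O)-2f(T)$.*

*Proof:* By submodularity,

$$f(T\triangle Q)-f(T)\ge[f(T\cup Q)-f(T)]+[f(T\setminus Q)-f(T)].$$

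We bound the two weighted sums separately. Order $O\setminus T=\{e_1,\dots,e_k\}$ by loads $c_1\ge\dots\ge c_k$, and put $c_{k+1}=0$ and $U_j=T\cup\{e_1,\dots,e_j\}$. Then

$$\sum_Qp_Q[f(T\cup Q)-f(T)]\ge\sum_jc_j[f(U_j)-f(U_{j-1})]=\sum_j(c_j-c_{j+1})f(U_j)-c_1f(T).$$

This is at least $(1-\xi)f(T\cup O)-f(T)$, and the bound is trivial if $k=0$. The same argument for the submodular function $X\mapsto f(T\setminus X)$ bounds the second sum below by $(1-\xi)f(T\cap O)-f(T)\ge-f(T)$. $\Box$

**Lemma 5.** *If every $T\in\mathcal F_\varepsilon$ has a $\xi$-cover, then Algorithm 1 has ratio $(1-\xi)q_0/4$, where $q_0=q+\varepsilon-q\varepsilon$.*

*Proof:* Let $h=1/n$. Each item is absent from $T_0$ with probability at least $q_0$. In each step, an absent item enters with conditional probability at most $h$. Lemma 1 therefore gives $\mathbb Ef(T_t\cup O)\ge q_0(1-h)^t\mathrm{OPT}$. By Lemma 4,

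$$\mathbb Ef(T_{t+1})\ge(1-2h)\,\mathbb Ef(T_t)+h(1-\xi)q_0(1-h)^t\mathrm{OPT}.$$

Induction yields $\mathbb Ef(T_t)\ge(1-\xi)q_0[(1-h)^t-(1-2h)^t]\mathrm{OPT}$.

At termination, $v=(1-h)^t$ lies in $((1-h)/2,1/2]$. Thus

$$(1-2h)^t=v^2\Big(1-\frac{h^2}{(1-h)^2}\Big)^t\le v^2-\frac{h^2}4.$$

The bracket is therefore at least $\frac14-(\frac12-v)^2+\frac{h^2}4\ge\frac14$. $\Box$

It remains to construct covers. Call a vector $d$ *admissible* for a polytope containing $\mathbf 1_T$ if $\mathbf 1_T+td$ lies in it for some $t>0$. Sums of admissible vectors are admissible.

**Lemma 6.** *If $d$ is admissible for $P_\varepsilon$ and has at most $J$ nonzero entries, then there are weights $p_Q\ge0$ on moves with $\sum_{Q\ni e}p_Q=|d_e|$ for all $e$.*

*Proof:* Write $\mathbf 1_T+td=\sum_S\alpha_S\mathbf 1_S$ as a convex combination over $S\in\mathcal F_\varepsilon$. In each coordinate, the nonzero entries of the vectors $\mathbf 1_S-\mathbf 1_T$ share a sign. Hence $t|d|=\sum_S\alpha_S\mathbf 1_{S\triangle T}$. In particular, $S\triangle T$ lies in the support of $d$ whenever $\alpha_S>0$. Take $p_{S\triangle T}=\alpha_S/t$ for $S\ne T$. $\Box$

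**Lemma 7.** *The set $T\triangle O$ can be partitioned into "swaps" $Z$ with $T\triangle Z\in\mathcal I$. Each swap has the form $\{o\}$, $\{t\}$ or $\{o,t\}$, where $o\in O\setminus T$ and $t\in T\setminus O$.*

*Proof:* Extend $T$ and $O$ to bases $T'$ and $O'$ of $T\cup O$. By [2], there is a bijection $\pi:O'\setminus T'\to T'\setminus O'$ with $T'+o-\pi(o)\in\mathcal I$. Use the pairs $\{o,\pi(o)\}$ and leave all other items as singletons. The unpaired items of $O\setminus T$ lie in $T'$, so each can be added to $T$. $\Box$

**Lemma 8.** *For $\varepsilon=0$ and $J=2m+2$, every $T\in\mathcal F_0$ has a $0$-cover.*

*Proof:* Form a directed multigraph on the groups and one extra node $*$. Each swap gives an arc from the group of its added item to the group of its removed item, with $*$ standing for a missing item. At group $i$, out-degree minus in-degree equals $|O\cap V_i|-|T\cap V_i|$.

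Partition the arcs into simple cycles and simple paths, where each path runs from a node of positive excess to a node of negative excess. Let $Q$ be the union of the swaps in one part, so $|Q|\le2m+2$. Put $d=\mathbf 1_{T\triangle Q}-\mathbf 1_T$.

The vector $d$ is a sum of swaps, so it is admissible for $P_{\mathcal M}$. It changes each group count only towards $|O\cap V_i|$, so it is admissible for $P_0$. Apply Lemma 6 to every part and add the weights. $\Box$

Lemmas 5 and 8 give our first algorithmic result.

**Theorem 2.** *In time $n^{O(m)}$, Algorithm 1 returns an exactly fair set of expected value at least $(q/4)\,\mathrm{OPT}$.*

### 3.2 The case when $\varepsilon>0$

Assume $\varepsilon\le1/2$. Put $\kappa_\lambda=4/(2+\lambda)^2$ and

$$\rho(q,\varepsilon)=\max_{1/2\le\lambda\le1}\ \lambda\cdot\min\big\{\varepsilon+q(1-\lambda),\ \kappa_\lambda(\lambda+q(1-\lambda))\big\}.$$

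We will attain this ratio and show that it equals $\Gamma$ in the claimed range. Note that $\rho$ is non-decreasing in $q$ and $1$-Lipschitz in $\varepsilon$.

Fix $0<\eta\le\varepsilon/4$, and set

$$\varepsilon_1=\varepsilon-2\eta,\qquad\gamma=\eta\varepsilon^2/80,\qquad L=\lceil8\eta^{-2}\ln(18m^3/\gamma^2)\rceil.$$

Call an instance *large* if every group has $u_i\ge L$, and either $\ell_i=0$ or $\ell_i\ge L$. We treat large instances first.

Let $\lambda$ attain $\rho(q,\varepsilon_1)$, and write $\kappa=\kappa_\lambda$. For $\zeta\in[0,1]$ and $\bar\zeta=\min\{\zeta,1/2\}$, define

$$\mu(\zeta)=\lambda\bar\zeta(1-\bar\zeta),\qquad\varphi(\zeta)=\frac{\zeta+\mu(\zeta)}{1+1/\lambda+\mu(\zeta)}.$$

On $[0,1/2]$, the map $\varphi$ equals the concave function $\lambda\zeta/(1+\lambda\zeta)$. On $[1/2,1]$, it is that function's tangent at $1/2$, and $\varphi(1)=1-\kappa$. Hence

$$\frac{\lambda\zeta}{1+\lambda\zeta}\le\varphi(\zeta)\le\lambda\zeta,\qquad1-\varphi(\zeta)\le(1-\zeta)+\kappa\zeta.\tag{2}$$

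Given $z\in[0,1]^V$, number the items so that $z_1\le\dots\le z_n$, and let $x=\varphi(z)$ coordinatewise. Define

$$a_j=\partial_jF(x_1,\dots,x_j,0,\dots,0),\qquad b_j=-\partial_jF(x_1,\dots,x_j,1,\dots,1),$$

and $w_j(z)=(1-x_j)a_j-x_jb_j$. Taking the corresponding marginal values at one sample from $x$ gives an unbiased estimate $\hat w(z)$.

Let $M=\max_{|S|\le1}f(S)$, which we may assume is positive. All values of $f$ lie in $[0,nM]$, so $\|\hat w\|_\infty\le nM$. Let $W$ be the optimum of **P.0** with the lower quotas removed. On a large instance, $M\le W$.

**Algorithm 2.**

1. Let $N=\lceil n^4/\gamma^2\rceil$ and $z^1=y$. Let $z^{t+1}$ be the Euclidean projection of $z^t+\hat w(z^t)/(nM\sqrt N)$ onto $P_0$. Choose $z$ uniformly from $z^1,\dots,z^N$.
2. Set $x^{(1)}=\max\{\varphi(z),\ (\lambda-\varepsilon_1)z+(1-\lambda)y\}$ coordinatewise.
3. Use the two-matroid algorithm of [13] to find $A\in\mathcal I$ that obeys the upper quotas and has $\mathbb Ef(A)\ge W/5$. Set $x^{(2)}=(\varepsilon_1/2)\mathbf 1_A+(1-\varepsilon_1)y$.
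4. Round $(1-\eta)x^{(1)}$ and $(1-\eta)x^{(2)}$ by Lemma 2. Replace a result by any member of $\mathcal F_0$ if it is not $\varepsilon$-fair. Return the better set.

The output is $\varepsilon$-fair by construction. Step 3 serves only to turn additive errors into multiplicative ones.

#### Performance Analysis

**Lemma 9.** *For every $z\in[0,1]^V$,*

$$F(\varphi(z))\ge\lambda\kappa\big(f(O)-\langle w(z),\mathbf 1_O-z\rangle\big).$$

*Proof:* Put $o=\mathbf 1_O$, and change $o$ into $x=\varphi(z)$ one coordinate at a time, in the chosen order. By submodularity, the $j$th partial derivative at step $j$ lies in $[-b_j,a_j]$. In particular $a_j+b_j\ge0$, and

$$\begin{aligned}f(O)-F(x)&\le\sum_j\big[o_j(1-x_j)a_j+(1-o_j)x_jb_j\big]\\&=\sum_j\big[z_j(1-x_j)a_j+(1-z_j)x_jb_j\big]+\langle w(z),o-z\rangle.\end{aligned}$$

Let $\mu_j=\mu(z_j)$. The definition of $\varphi$ and the first inequality in (2) give

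$$x_j/\lambda-z_j(1-x_j)=\mu_j(1-x_j)-(1-z_j)x_j\ge0.$$

Adding this multiple of $a_j+b_j$ to the $j$th summand bounds it by $x_ja_j/\lambda+\mu_j(1-x_j)b_j$.

By multilinearity, $\sum_jx_ja_j=F(x)-f(\emptyset)\le F(x)$. Also $(1-x_j)b_j=Y_j-Y_{j-1}$, where $Y_j=F(x_1,\dots,x_j,1,\dots,1)\ge0$. The $\mu_j$ are non-negative and non-decreasing, so summation by parts gives

$$\sum_j\mu_j(Y_j-Y_{j-1})\le\mu_nY_n\le\lambda F(x)/4.$$

The lemma follows because $1+1/\lambda+\lambda/4=1/(\lambda\kappa)$. $\Box$

**Lemma 10.** *Both $x^{(1)}$ and $x^{(2)}$ lie in $P_{\mathcal M}$ and have group sums in $[(1-\varepsilon_1)\ell_i,u_i]$. Moreover,*

$$\mathbb EF(x^{(1)})\ge\rho(q,\varepsilon_1)\mathrm{OPT}-\gamma W,\qquad\mathbb EF(x^{(2)})\ge\varepsilon^2W/80.$$

*Proof:* By (2), $x^{(1)}\le\lambda z+(1-\lambda)y\in P_0$. Since $\lambda\ge\varepsilon_1$, we also have $x^{(1)}(V_i)\ge(\lambda-\varepsilon_1)\ell_i+(1-\lambda)\ell_i$. The point $x^{(2)}$ is a convex combination of $\mathbf 1_A$, $y$ and $0$, and it dominates $(1-\varepsilon_1)y$. This proves the first claim.

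Online gradient ascent [18] guarantees

$$\frac1N\sum_t\langle\hat w(z^t),\mathbf 1_O-z^t\rangle\le\frac{n^2M}{\sqrt N}\le\gamma W.$$

Taking expectations and using Lemma 9 gives $\mathbb EF(\varphi(z))\ge\lambda\kappa(\mathrm{OPT}-\gamma W)$.

Let $\sigma=\min\{\lambda+q(1-\lambda),\ (\varepsilon_1+q(1-\lambda))/\kappa\}\le1$. For each item $e$, the bound $y_e\le1-q$ and (2) give

$$\begin{aligned}1-(\lambda-\varepsilon_1)z_e-(1-\lambda)y_e&\ge(1-z_e)\big(\lambda+q(1-\lambda)\big)+z_e\big(\varepsilon_1+q(1-\lambda)\big)\\&\ge\sigma\big(1-\varphi(z_e)\big).\end{aligned}$$

By (1), $F(x^{(1)})\ge\sigma F(\varphi(z))$. Since $\sigma\lambda\kappa=\rho(q,\varepsilon_1)$, the bound for $x^{(1)}$ follows.

Finally, $\|x^{(2)}\|_\infty\le1-\varepsilon_1/2$. So (1) gives

$$F(x^{(2)})\ge\tfrac{\varepsilon_1}2F\big(\tfrac{\varepsilon_1}2\mathbf 1_A\big)\ge\tfrac{\varepsilon_1^2}4f(A)\ge\tfrac{\varepsilon^2}{16}f(A).\qquad\Box$$

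**Lemma 11.** *On a large instance, Algorithm 2 has ratio $\rho(q,\varepsilon)-5\eta$.*

*Proof:* Let $S$ be either rounded set, and let $\mathcal E$ be the event that it is not $\varepsilon$-fair. The mean of $|S\cap V_i|$ lies between $(1-\eta)(1-\varepsilon_1)\ell_i$ and $(1-\eta)u_i$. Since $(1-\eta)^2(1-\varepsilon_1)\ge1-\varepsilon$, the Chernoff bounds give $\Pr[\mathcal E]\le2me^{-\eta^2L/8}$.

The set $S$ splits into at most $Z=1+\sum_i|S\cap V_i|/u_i$ independent sets that obey the upper quotas. Hence $f(S)\le ZW$. Negative correlation gives $\mathbb E|S\cap V_i|^2\le2u_i^2$, so $\mathbb EZ^2\le9m^2$. By Cauchy–Schwarz and the choice of $L$,

$$\mathbb E[f(S)\mathbf 1_{\mathcal E}]\le3mW\sqrt{\Pr[\mathcal E]}\le\gamma W.$$

Let $v=\max_j\mathbb EF(x^{(j)})$. Lemma 10 gives $\gamma W\le\eta v$, and therefore $(1+\eta)v\ge\rho(q,\varepsilon_1)\mathrm{OPT}$. The output has expected value at least

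$$(1-\eta)v-\gamma W\ge(1-2\eta)v\ge(1-3\eta)\rho(q,\varepsilon_1)\mathrm{OPT}\ge(\rho(q,\varepsilon)-5\eta)\mathrm{OPT}.\qquad\Box$$

For fixed $m$, enumeration removes the assumption on the quotas.

**Lemma 12.** *For fixed $m$ and $\eta\le\varepsilon/5$, ratio $\rho(q,\varepsilon)-6\eta$ is attainable in polynomial time on every instance.*

*Proof:* Take $L$ as defined for tolerance $\varepsilon-\eta$. There are only $2m$ quotas. So for some $K\in\{(2mL)^j:0\le j\le2m\}$, every quota is either *small* (at most $K$) or exceeds $2mLK$.

Guess a set $C\subseteq O$ as follows. If $u_i$ is small, it contains all of $O\cap V_i$. If only $\ell_i$ is small, it contains $\ell_i$ items of $O\cap V_i$. It contains nothing else, so $|C|\le mK$.

Contract $C$, delete the groups with small $u_i$, and use the objective $f(C\cup\cdot)$. Set $u_i'=u_i-|C\cap V_i|$. Set $\ell_i'=0$ if $\ell_i$ is small, and $\ell_i'=\ell_i-|C|\ge(1-\eta)\ell_i$ otherwise. This residual instance is large, and $O\setminus C$ is feasible for it.

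Its slack is at least $q$. Indeed, by matroid augmentation, deleting at most $|C|$ items from any $Y\in\mathcal F_0$ leaves an independent set of $\mathcal M/C$. Further deletions, only in groups with small $\ell_i$, make it feasible for the residual instance. Apply this to a decomposition of $y$.

Run Algorithm 2 with tolerance $\varepsilon-\eta$ and add $C$ to its output. The result is $\varepsilon$-fair because $(1-\varepsilon+\eta)(1-\eta)\ge1-\varepsilon$. Try all $n^{O(mK)}$ candidates for $C$ and keep the best $\varepsilon$-fair result. Lemma 11 gives the ratio. $\Box$

**Lemma 13.** *We have $\rho(q,\varepsilon)=\Gamma(q,\varepsilon)$ if $\varepsilon\le3/16$, or if $q\le\varepsilon\le4/9$.*

*Proof:* Clearly $\rho\le\Gamma$. If $q\le\varepsilon\le4/9$, take $\lambda=1$ and use $\kappa_1=4/9$.

Otherwise take $\lambda=(q+\varepsilon)/(2q)$, so that $\varepsilon+q(1-\lambda)=q\lambda$. We need $\kappa_\lambda(\lambda+q(1-\lambda))\ge q\lambda$. This is equivalent to

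$$qH(\lambda)\le4\lambda,\qquad\text{where }H(\lambda)=\lambda(2+\lambda)^2+4\lambda-4.$$

If $\lambda\le19/32$, then $\lambda(2+\lambda)^2<4$ and the claim follows from $q\le1$.

If $\lambda>19/32$, use $q=\varepsilon/(2\lambda-1)\le3/(16(2\lambda-1))$. It suffices that $64\lambda(2\lambda-1)-3H(\lambda)\ge0$. At $\lambda=19/32$ this expression equals $12\lambda-3H(\lambda)>0$. Its derivative $232\lambda-88-9\lambda^2$ is positive on $[1/2,1]$. $\Box$

Lemmas 11, 12 and 13 give our main theorem.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$ and $\delta>0$. Suppose that $m$ is fixed, or that all nonzero quotas are at least a threshold $L=O_{\varepsilon,\delta}(\log(2m))$. Then a polynomial-time algorithm attains ratio $\rho(q,\varepsilon)-\delta$ with tolerance $\varepsilon$. If $\varepsilon\le3/16$ or $q\le\varepsilon\le4/9$, this ratio is $\Gamma(q,\varepsilon)-\delta$, which for $q<1$ matches Theorem 1.*

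## 4 Extension: Many Small Groups

We now allow arbitrary $m$ and arbitrary quotas. The paths in Lemma 8 may then be long. A positive tolerance lets us replace them by short random walks.

**Lemma 14.** *Let $0<\theta\le\min\{\varepsilon,1/2\}$. For some $J=O(\theta^{-1}\log(n/\theta))$, every $T\in\mathcal F_\varepsilon$ has a $2\theta$-cover.*

*Proof:* Ignore groups with $u_i=0$. Put $T^i=(T\setminus O)\cap V_i$ and $O^i=(O\setminus T)\cap V_i$. We distinguish two kinds of tight groups, and no group is of both kinds.

- Group $i$ is *full* if $|T\cap V_i|=u_i$. Then $|O^i|\le|T^i|$.
- Group $i$ is *low* if $|T\cap V_i|=\lfloor(1-\varepsilon)\ell_i\rfloor$. Then $|T\cap V_i|\le(1-\varepsilon)|O\cap V_i|$, and hence $|T^i|\le(1-\theta)|O^i|$.

Define a matrix $\Pi$ on $T\triangle O$. Set $\Pi(o,t)=1$ for each pair $\{o,t\}$ from Lemma 7. For $t\in T^i$ and $o\in O^i$, set

$$\Pi(t,o)=\begin{cases}1/|O^i|,&i\text{ is low},\\(1-\theta)/|T^i|,&i\text{ is full}.\end{cases}$$

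All other entries are zero. Every row sum and column sum is at most $1$, and the columns indexed by $O\setminus T$ sum to at most $1-\theta$.

Let $c_e=1-\theta$ for items of $O\setminus T$ in full groups, and $c_e=1$ for the other items of $T\triangle O$. The row vector $s=c-c\Pi$ has entries in $[0,1]$, and vanishes on $O^i$ for each full group $i$.

Start a walk at each item $e$ with weight $s_e$. It moves according to $\Pi$ and stops with the leftover probability. The walks alternate between $O\setminus T$ and $T\setminus O$. So the total weight of walks with more than $j$ visits is

$$\omega_j=\|s\Pi^j\|_1\le n(1-\theta)^{\lfloor j/2\rfloor}.$$

The weighted visit counts sum to $\sum_{j\ge0}s\Pi^j=c$.

For a finite walk, let $d$ be its vector of visit counts, taken positively on $O\setminus T$ and negatively on $T\setminus O$. We check that $d$ is admissible for $P_\varepsilon$.

- Each paired $o$ is followed by its partner. So $d$ is a sum of swaps and deletions, and is admissible for $P_{\mathcal M}$.
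- In a low group, each visit to $T^i$ is followed by a visit to $O^i$. So $d(V_i)\ge0$.
- In a full group, each visit to $O^i$ is preceded by a visit to $T^i$. So $d(V_i)\le0$.

Discard the walks with more than $J$ visits. Their total weighted number of visits is $J\omega_J+\sum_{j\ge J}\omega_j$. This is at most $\theta$ for a suitable $J=O(\theta^{-1}\log(n/\theta))$. Apply Lemma 6 to each remaining walk and take the weighted sum. All loads on $T\triangle O$ then lie in $[1-2\theta,1]$, and all other loads are zero. $\Box$

Combining Lemmas 5 and 14 gives the following.

**Theorem 4.** *Fix $\varepsilon\in(0,1]$ and $\delta>0$. For arbitrary groups and quotas, Algorithm 1 attains ratio $(q+\varepsilon-q\varepsilon)/4-\delta$ with tolerance $\varepsilon$, in time $n^{O(\log n)}$.*

We have $\Gamma(q,\varepsilon)\le\max\{q,\varepsilon\}\le q+\varepsilon-q\varepsilon$. So, up to $\delta$, this ratio is within a factor $4$ of the bound in Theorem 1 for all parameters. For fixed $q\in(0,1)$, it approaches that bound as $\varepsilon\to0$.

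## 5 Conclusion

For a fixed number of groups, we determined the optimal approximation ratio for fair non-monotone submodular maximization over a matroid, at every tolerance up to $3/16$. For positive tolerance, the result extends to any number of groups with logarithmically large quotas. Two questions remain open. One is the exact ratio at larger tolerances, beyond the range $q\le\varepsilon\le4/9$. The other is whether $\Gamma(q,\varepsilon)$ can be attained in polynomial time for $\varepsilon>0$ when there are many small groups.
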